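# Step sizes for non-monotone optimistic value iteration in stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the relaxed extended value iteration operator that Francis-Staite [7] derived for stochastic shortest path problems. The operator is cheap to evaluate, but it is not monotone and its iterates can oscillate. We ask which step sizes remove the oscillation. Among rules that assign a step size to each confidence radius, exactly one family always converges: the step must be inversely proportional to the radius. We also find the exact range of radii in which no damping is needed.

We then determine the price of treating all states alike, as scalar damping, momentum and anchoring do. Let $H$ be the effective horizon and $\kappa$ the ratio of the largest radius to the smallest. The best such method with preassigned coefficients needs $H^{\beta+o(1)}$ evaluations to halve the error locally, where $\beta=\pi/(2\arctan(\pi/\log\kappa))$. If the radii are not bounded below, it needs $H^{(1/4+o(1))\log H}$ evaluations. Radius-dependent steps need only $O(H)$ and $O(H^2)$ evaluations in these two cases, from any starting point.

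## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent seeks to reach a goal at least expected cost. When the transitions are known, the problem is solved by iterating a monotone Bellman operator, as in Bertsekas and Tsitsiklis [3]. When they are estimated from data, optimistic algorithms use extended value iteration (EVI), as in Jaksch et al. [10] and Rosenberg et al. [15]. Each step of EVI minimises over a confidence set, whose radius $\epsilon(s,a)$ shrinks as the pair $(s,a)$ is visited.

Neu and Pike-Burke [12] showed that for a finite horizon this minimisation can be replaced by a bonus in closed form. Francis-Staite [7] carried the idea over to SSPs. For the $\ell_1$ norm, the result is the operator
$$(\hat U^{\dagger,0}x)_s=\min_a\Big\{c(s,a)+\max\Big\{\sum_{s'}\hat P(s'|s,a)x_{s'}-\epsilon(s,a)\max(x),\,0\Big\}\Big\}.$$
That paper shows that this operator is not monotone, analyses its affine pieces for two states, and gives an example in which the iterates oscillate. It also searches, without success, for a norm in which all the pieces contract.

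Other work avoids the difficulty. Tarbouriech et al. [18] design their bonus to be monotone, and Derman et al. [5] assume that the radii in their norm penalty are small. For $\hat U^{\dagger,0}$, the corresponding argument by the triangle inequality requires all radii to be below $1/H$.

The usual cure for an oscillating iteration is to damp it. This leads to our question: *which step sizes make $\hat U^{\dagger,0}$ converge, and how many evaluations do they need?*

For the ordinary Bellman operator, order $H$ evaluations halve the error, and the lower bounds of Goyal and Grand-Clément [8] and Lee and Ryu [11] rule out a general speed-up. Our operator differs by a rank-one term on each piece. Bierkens and Ran [4] showed by example that a non-negative rank-one term can destabilise an M-matrix, and gave sufficient conditions for stability. Antrobius and Zhang [1] found a related instability in temporal difference learning. We are not aware of earlier work that characterises the stabilising step size rules, or that measures how the instability slows down polynomial methods.

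### 1.1 Main results and layout of this paper

Section 2 sets up the notation. We write $\gamma=1-1/H$ for a bound on the probability of missing the goal in one step, and $[\epsilon_-,\epsilon_+]$ for the range of the radii.

Section 3 treats the undamped iteration. Theorem 3.1 shows that it always converges if and only if $\epsilon_+-\gamma\epsilon_-<1-\gamma^2$, and gives a norm with the optimal contraction factor.

Section 4 treats step sizes that depend on the radius. Steps proportional to $1/\epsilon(s,a)$ converge with no assumption on $\hat P$ (Theorem 4.2). Every other rule, including uniform damping of any strength, fails on an open set of instances (Theorem 4.3).

Section 5 contains the main result, Theorem 5.1, which finds the exact exponent for methods with scalar coefficients. For fixed $\epsilon_-<\epsilon_+$ and $H\to\infty$, the number of evaluations needed to halve the error is as follows.

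| Method | $\epsilon_->0$, $\kappa=\epsilon_+/\epsilon_-$ | $\epsilon_-=0$ |
|---|---|---|
| Best scalar method, near the fixed point | $H^{\beta(\kappa)+o(1)}$, with $\beta(\kappa)>1$ | $H^{(1/4+o(1))\log H}$ |
| Radius-dependent steps, from any point | $O(\kappa H)$ | $O(H^2)$ |

Appendices A and B prove the two estimates on power series used in Section 5.

## 2 The relaxed operator and its active pieces

An *instance* consists of states $\mathcal S=\{1,\dots,N\}$, finite action sets, costs $c(s,a)\in(0,1]$, substochastic vectors $p_{s,a}=\hat P(\cdot|s,a)$ and radii $\epsilon(s,a)\in[0,1]$. The missing mass $1-\|p_{s,a}\|_1$ goes to the goal. We abbreviate $\hat U^{\dagger,0}$ to $W$, so that
$$(Wx)_s=\min_a Q_{s,a}(x),\qquad Q_{s,a}(x)=c(s,a)+\max\{\langle p_{s,a},x\rangle-\epsilon(s,a)\max(x),0\}.$$

**Definition 2.1.** Let $H>1$, $\gamma=1-1/H$ and $0\le\epsilon_-\le\epsilon_+\le\gamma$. The class $\mathcal M(H,\epsilon_-,\epsilon_+)$ consists of the instances, of any size, with $\|p_{s,a}\|_1\le\gamma$ and $\epsilon(s,a)\in[\epsilon_-,\epsilon_+]$ for all $s,a$.

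Tilting $\hat P$ towards the goal, as in [7, 18], makes $H$ finite. A radius above $\gamma$ can be lowered to $\gamma$ without changing $W$ on non-negative vectors.

**Definition 2.2.** For step sizes $\alpha(s,a)\in(0,1]$, the *damped operator* is
$$(W_\alpha x)_s=x_s+\min_a\alpha(s,a)\big(Q_{s,a}(x)-x_s\big).$$

It has the same fixed points as $W$, and equals $W$ when $\alpha\equiv1$. For $z\in\mathbb R^N$ put
$$A(z)=\max\{0,\max(z)\},\qquad B(z)=A(-z),\qquad \operatorname{osc}(z)=A(z)+B(z).$$
Then $\operatorname{osc}$ is a norm, and $\|z\|_\infty\le\operatorname{osc}(z)\le2\|z\|_\infty$.

**Lemma 2.1.** *Let $z=x-y$ and $\delta=\max(x)-\max(y)$. Then $\delta\in[-B(z),A(z)]$. Moreover, $(W_\alpha x-W_\alpha y)_s$ lies between the least and the greatest of the numbers*
$$(1-\alpha(s,a))z_s,\qquad(1-\alpha(s,a))z_s+\alpha(s,a)\big(\langle p_{s,a},z\rangle-\epsilon(s,a)\delta\big),$$
*where $a$ ranges over the actions at $s$.*

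*Proof.* A difference of two maxima, or of two minima, lies between the least and the greatest of the termwise differences. Apply this to $\max(x)-\max(y)$, to the maximum in $Q_{s,a}$, and to the minimum over $a$. ∎

The operator $W$ is continuous and piecewise affine. As in [7], we call its possible linear parts *active pieces*. They have the form
$$J=P-re_j^\top. \tag{2.1}$$
Here $e_j$ is a coordinate vector, and for each $s$ the pair (row $s$ of $P$, $r_s$) is either $(p_{s,a},\epsilon(s,a))$ for some $a$, or $(0,0)$. A fixed point is *regular* if $W$ is affine near it. The linear part there is then an active piece.

**Lemma 2.2.** *Suppose each state has one action, and either $p_s=0$ or $\epsilon(s)<\|p_s\|_1<1$. Put $r_s=0$ in the first case and $r_s=\epsilon(s)$ in the second. Then there are costs for which $W$ has a regular fixed point with linear part $J=\hat P-re_1^\top$. If all radii are positive, every nearby pair $(\hat P,c)$ has a regular fixed point with linear part near $J$.*

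*Proof.* Take $x^*=(1,y,\dots,y)$, with $y<1$ so close to $1$ that $y>\|p_s\|_1$ for all $s$ and $\langle p_s,x^*\rangle>\epsilon(s)$ whenever $p_s\ne0$. The costs
$$c(s)=x^*_s-\max\{\langle p_s,x^*\rangle-\epsilon(s),0\}$$
lie in $(0,1]$ and give the first claim.

If the radii are positive, all the inequalities that select this piece at $x^*$ are strict. Also
$$\det(I-J)=\det(I-\hat P)\big(1+e_1^\top(I-\hat P)^{-1}r\big)\neq0,$$
since $(I-\hat P)^{-1}\ge0$. So the fixed point of the piece moves continuously with $(\hat P,c)$, and the inequalities persist. ∎

## 3 Iterating without damping

A rise in $\max(x)$ lowers the other coordinates, so errors above the fixed point produce errors below it. We therefore use a norm that tracks the two separately.

**Theorem 3.1.** *Let $0<\epsilon_+<\gamma$ and $k=\epsilon_-/\epsilon_+$, and define*
$$\rho=\frac{\epsilon_++\sqrt{\epsilon_+^2+4\gamma(\gamma-\epsilon_-)}}2,\qquad \|z\|_*=\sqrt{A(z)^2+2kA(z)B(z)+B(z)^2}.$$

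*(i) Every instance in $\mathcal M(H,\epsilon_-,\epsilon_+)$ satisfies $\|Wx-Wy\|_*\le\rho\|x-y\|_*$. For some two-state instance, no norm gives a smaller factor.*

*(ii) The iterates of $W$ converge for every instance in the class and every starting point if and only if*
$$\epsilon_+-\gamma\epsilon_-<1-\gamma^2. \tag{3.1}$$

*Proof.* Put
$$G=\begin{bmatrix}1&k\\k&1\end{bmatrix},\qquad M=\begin{bmatrix}\epsilon_+&\gamma\\ \gamma-\epsilon_-&0\end{bmatrix},\qquad |v|_G=\sqrt{v^\top Gv}.$$
The seminorm $|\cdot|_G$ is symmetric in its two coordinates and increasing on the positive quadrant. As $A$ and $B$ are sublinear, $\|z\|_*=|(A(z),B(z))|_G$ is a norm.

The characteristic polynomial of $M$ is $\lambda^2-\epsilon_+\lambda-\gamma(\gamma-\epsilon_-)$, so $M$ has spectral radius $\rho$. Evaluating the polynomial at $\gamma$ and at $1$ shows that $\rho\ge\gamma$, and that $\rho<1$ is equivalent to (3.1).

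Both off-diagonal entries of $GM$ equal $\gamma$. So for $k<1$ the matrix $M$ is self-adjoint for the inner product $G$, and $|Mv|_G\le\rho|v|_G$. This extends to $k=1$ by continuity.

Now let $A=A(x-y)$ and $B=B(x-y)$, and let $A',B'$ be the same quantities for $Wx-Wy$. Exchanging $x$ and $y$ if necessary, we have $0\le\delta\le A$. Lemma 2.1 gives
$$(B',A')\le(\gamma B+\epsilon_+\delta,\ \gamma A-\epsilon_-\delta).$$
The right side is a convex combination of $\gamma(B,A)$ and $M(A,B)$. Hence $|(B',A')|_G\le\rho|(A,B)|_G$. This proves the inequality in (i), and the Banach fixed point theorem shows that (3.1) is sufficient.

For the converse, take $p_1=(0,\gamma)$ and $p_2=(\gamma,0)$, with radii $\epsilon_+$ and $\epsilon_-$ respectively and the costs of Lemma 2.2. At the fixed point $x^*$ we have
$$J=\begin{bmatrix}-\epsilon_+&\gamma\\ \gamma-\epsilon_-&0\end{bmatrix},\qquad Jv=-\rho v\quad\text{for } v=(\rho,\epsilon_--\gamma).$$
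So no norm gives a factor below $\rho$.

Write $x\succeq y$ if $x_1\ge y_1$ and $x_2\le y_2$. Since the radii are at most $\gamma$, each $(Wx)_s$ is non-increasing in $x_s$ and non-decreasing in the other coordinate. Thus $W$ reverses $\succeq$. Suppose $\rho\ge1$, and let $y=x^*+tv$ with $t>0$ small. Then $W^2y=x^*+t\rho^2v\succeq y$. By induction, every $x\succeq y$ satisfies
$$W^{2n}x\succeq x^*+tv,\qquad W^{2n+1}x\preceq x^*-t\rho v$$
for all $n$, so its iterates do not converge. ∎

*Example 3.1.* The oscillating example in [7, Appendix A] has $\gamma\approx0.999$ and radii $0.2$ and $0.1$. These give $\rho\approx1.053$, which matches the eigenvalue $-1.0529$ reported there. So that example is essentially extremal, over all numbers of states and actions.

For $\epsilon_-=0$, condition (3.1) allows radii up to almost $2/H$, twice what the triangle inequality gives. For equal radii it always holds, and $\rho=\gamma$. The oscillation is therefore caused by the differences between the radii.

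## 4 Step sizes that depend on the radius

### 4.1 Balanced step sizes

Damping changes the coefficient of $\max(x)$ from $\epsilon(s,a)$ to $\alpha(s,a)\epsilon(s,a)$. We call the steps *balanced* if this product is constant. The idea comes from Schweitzer's data transformation for semi-Markov problems [16], with the radius in the role of the holding time. The next proof adapts the span argument for White's relative value iteration [19].

**Lemma 4.1.** *Suppose $\theta,\eta\ge0$ satisfy, for all $s,a$,*
$$\alpha(s,a)\epsilon(s,a)\le\theta,\qquad \theta+\eta\le\alpha(s,a)\min\{1,\ \epsilon(s,a)+1-\|p_{s,a}\|_1\}.$$
*Then $\operatorname{osc}(W_\alpha x-W_\alpha y)\le(1-\eta)\operatorname{osc}(x-y)$.*

*Proof.* Add $\theta\delta$ to the number $0$ and to the two kinds of number in Lemma 2.1. Each result is a non-negative combination of $\delta$ and the entries of $z$. Suppressing $(s,a)$, the total weights are
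$$\theta,\qquad 1-\alpha+\theta,\qquad 1-\alpha+\alpha\|p\|_1+\theta-\alpha\epsilon.$$
All three are at most $1-\eta$, so each result lies in $(1-\eta)[-B(z),A(z)]$. Hence $0$ and all entries of $W_\alpha x-W_\alpha y$ lie in one interval of length $(1-\eta)\operatorname{osc}(z)$. ∎

**Theorem 4.2.** *(i) Take any instance with positive radii, and let $\alpha(s,a)=\theta/\epsilon(s,a)$ with $0<\theta<\min\epsilon$. Then from every starting point the iterates of $W_\alpha$ converge to a fixed point of $W$.*

*(ii) Take an instance in $\mathcal M(H,\epsilon_-,\epsilon_+)$, and let*
$$\alpha(s,a)=\frac{1+2H\epsilon_-}{1+2H\epsilon(s,a)},\qquad \eta=\frac1{2H}\cdot\frac{1+2H\epsilon_-}{1+2H\epsilon_+}.$$
*Then $W$ has a unique fixed point $x^*$, and $\|W_\alpha^tx-x^*\|_\infty\le2(1-\eta)^t\|x-x^*\|_\infty$ for all $x$ and $t$.*

*Proof.* For (i), $W$ maps the cube $[0,1/\min\epsilon]^N$ to itself, so it has a fixed point by Brouwer's theorem. Put $h=\theta/\min\epsilon\in(0,1)$, so that $W_\alpha=(1-h)I+hW_{\alpha/h}$. Lemma 4.1, with $\min\epsilon$ in place of $\theta$ and with $\eta=0$, shows that $W_{\alpha/h}$ is nonexpansive.

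Ishikawa's theorem [9] states that if $F$ is a nonexpansive self-map of a compact convex subset of a Banach space, and $0<h<1$, then the iterates of $(1-h)I+hF$ converge to a fixed point of $F$. Apply it on closed osc-balls centred at a fixed point.

For (ii), let $\theta=\epsilon_-+1/(2H)$, which equals $\alpha\cdot(\epsilon+1/(2H))$ for every pair $(s,a)$. Since $\eta\le\alpha/(2H)$, we have $\theta+\eta\le\alpha\cdot(\epsilon+1/H)$. Also $\epsilon+1/H\le1$ and $1/H\le1-\|p\|_1$. So Lemma 4.1 makes $W_\alpha$ a contraction in the norm osc. ∎

Part (i) does not even require a proper policy. In part (ii) the error is halved after $O(H\min\{\kappa,1+H\epsilon_+\})$ steps, where $\kappa=\epsilon_+/\epsilon_-$. Each step has the same order of cost as one evaluation of $W$. For the usual radii of order $n(s,a)^{-1/2}$, where $n(s,a)$ counts visits, balanced steps are proportional to $\sqrt{n(s,a)}$.

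### 4.2 Unbalanced step sizes

We now show that any imbalance, however slight, can destroy convergence. Shrinking all the steps by a common factor does not help.

**Theorem 4.3.** *Let $\epsilon_1,\epsilon_2,\alpha_1,\alpha_2\in(0,1)$ with $\alpha_1\epsilon_1<\alpha_2\epsilon_2$. There is a state space with one action per state, in which each state carries one of the pairs $(\epsilon_i,\alpha_i)$, and a non-empty open set of $(\hat P,c)$ for which the following holds.*

*The operator $W$ has a unique fixed point $x^*$. There is a finite set $Z\subset(0,1)$ such that, for every sequence $h_t\in(0,1]\setminus Z$, the iteration $x_{t+1}=W_{h_t\alpha}x_t$ converges to $x^*$ only for a Lebesgue null set of starting points.*

*Proof.* Take a path of $2n+1$ states. The first $n$ carry $(\epsilon_1,\alpha_1)$ and the rest carry $(\epsilon_2,\alpha_2)$. Let $\alpha_0=\min\{\alpha_1,\alpha_2\}$. A state $k\le2n$ moves to $k+1$ with probability $\alpha_0/\alpha(k)$ and otherwise stays where it is. The last state moves to the goal.

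Let $J=\hat P-re_1^\top$, where $r_k=\epsilon(k)$ for $k\le2n$ and $r_{2n+1}=0$. Let $D=\operatorname{diag}(\alpha(k))$ and $\theta_k=\alpha(k)\epsilon(k)$. For $k\le2n$,
$$(D(J-I)v)_k=\alpha_0(v_{k+1}-v_k)-\theta_kv_1.$$
Suppose $\zeta$ is a root of $\chi_n(\zeta)=\alpha_0+\sum_{k=1}^{2n}\theta_k\zeta^k$. The vector $v_k=-\alpha_0^{-1}\sum_{i=k}^{2n}\theta_i\zeta^{i-k+1}$ has $v_1=1$ and $v_{2n+1}=0$. It is an eigenvector of $D(J-I)$ with eigenvalue $\mu=\alpha_0(1/\zeta-1)$.

By Riemann sums, locally uniformly in $u\in\mathbb C$,
$$\frac1n\chi_n(e^{-u/n})\longrightarrow(\alpha_1\epsilon_1+\alpha_2\epsilon_2e^{-u})\,\frac{1-e^{-u}}u.$$
The limit vanishes at $u_0=\log(\alpha_2\epsilon_2/(\alpha_1\epsilon_1))+i\pi$. By Hurwitz's theorem there are eigenvalues $\mu_n$ with $n\mu_n\to\alpha_0u_0$. Fix $n$ with $\operatorname{Re}\mu_n>0$.

Multiply $\hat P$ by a number slightly below $1$ and apply Lemma 2.2. This gives an open set of $(\hat P,c)$ having a regular fixed point $x^*$ at which $D(J-I)$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$. The fixed point is unique by Theorem 4.2(ii).

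The linear parts of $W_{h\alpha}$ are the matrices $I+hD(J'-I)$, where $J'$ is an active piece. At $h=1$, each determinant is a polynomial in the entries of $\hat P$. This polynomial is not identically zero, since the entries can be chosen to make $J'=0$, and $\det(I-D)\ne0$. Shrink the open set so that none of these polynomials vanishes.

Let $Z$ be the finite set of $h\in(0,1)$ for which some linear part is singular. For $h\in(0,1]\setminus Z$, preimages of null sets under $W_{h\alpha}$ are null.

Let $\phi$ be a left eigenvector for $\mu$. If $x_t\to x^*$, then for all large $t$,
$$\phi(x_{t+1}-x^*)=(1+h_t\mu)\,\phi(x_t-x^*).$$
Since $|1+h_t\mu|\ge1$, this forces $\phi(x_t-x^*)=0$ for some $t$. So $x_0$ lies in a countable union of null sets. ∎

Taking $h_t\equiv1$, and noting that any limit of the iterates is a fixed point, we obtain the following characterisation.

**Corollary 4.4.** *Let $E\subset(0,1)$, let $f:E\to(0,1)$, and set $\alpha(s,a)=f(\epsilon(s,a))$. The iterates of $W_\alpha$ converge for all instances with radii in $E$ and all starting points if and only if $\epsilon f(\epsilon)$ is constant on $E$.*

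## 5 Methods with scalar coefficients

One might still hope to do without radius-dependent steps, by using momentum, anchoring, negative steps or long memory. This section determines how well that can work. We fix $0\le\epsilon_-<\epsilon_+<1$, and take $H\ge2$ so large that $\gamma>\epsilon_+$. The letter $C$ denotes positive constants that do not depend on $H$ or on the instance.

**Definition 5.1.** A *scalar method* with $T$ evaluations has the form
$$x_{t+1}=x_0+\sum_{i=0}^th_{t,i}(Wx_i-x_i),\qquad 0\le t<T.$$
The real coefficients $h_{t,i}$ may depend on $H$, on the state and action sets, and on all the radii. They may not depend on $\hat P$, $c$ or $x_0$.

The method is *locally successful* if, for every instance in $\mathcal M(H,\epsilon_-,\epsilon_+)$ whose fixed point $x^*$ is regular,
$$\|x_T-x^*\|_\infty\le\tfrac12\|x_0-x^*\|_\infty$$
for all $x_0$ in some neighbourhood of $x^*$. Let $T^*(H)$ be the least $T$ for which a locally successful method exists.

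These methods are oblivious in the sense of Arjevani and Shamir [2].

**Theorem 5.1.** *Let $H\to\infty$.*

*(i) If $\epsilon_->0$ and $\kappa=\epsilon_+/\epsilon_-$, then*
$$T^*(H)=H^{\beta(\kappa)+o(1)},\qquad \beta(\kappa)=\frac{\pi}{2\arctan(\pi/\log\kappa)}.$$

*(ii) If $\epsilon_-=0$, then $T^*(H)=H^{(1/4+o(1))\log H}$.*

*Both lower bounds already hold on acyclic instances with $O(H^2)$ states and one action per state.*

### 5.1 Relationship to polynomials

Near a regular fixed point with linear part $J$, induction gives
$$x_T-x^*=f(J)(x_0-x^*).$$
Here $f$ is a real polynomial of degree at most $T$, determined by the $h_{t,i}$, and $f(1)=1$. Conversely, any such polynomial $f(z)=\sum f_kz^k$ is obtained by taking $x_T=\sum f_kW^kx_0$. Local success therefore means that $\|f(J)\|_\infty\le1/2$ for all the matrices $J$ that occur.

It is classical to study such problems by conformal mapping of a region free of eigenvalues, as in Eiermann et al. [6]. Our task is to find that region. We show that the point $1$ is joined to infinity by an eigenvalue-free channel, which is a sector in case (i) and a logarithmic cusp in case (ii).

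### 5.2 Eigenvalues of the active pieces

Write $\lambda=\gamma e^\nu$, where $\nu=\sigma+i\omega$ and $\sigma>0$. The point $\lambda=1$ corresponds to
$$\nu_1=\log(1/\gamma)\in[1/H,2/H].$$
For an active piece (2.1), define
$$\Delta(\nu)=1+e_j^\top(\lambda I-P)^{-1}r=\sum_{k\ge0}b_ke^{-k\nu},\qquad b_0=1,\quad b_k=\gamma^{-k}e_j^\top P^{k-1}r.$$
We have $\|(\lambda I-P)^{-1}\|_\infty\le1/(\gamma\sigma)$. By the Sherman–Morrison formula, $\lambda$ is an eigenvalue of $J$ exactly when $\Delta(\nu)=0$, and otherwise
$$\|(\lambda I-J)^{-1}\|_\infty\le\frac1{\gamma\sigma}+\frac1{(\gamma\sigma)^2|\Delta(\nu)|}. \tag{5.1}$$

The coefficients $b_k$ lie in $[0,1]$. Zeros of such power series were studied, for other purposes, by Odlyzko and Poonen [13] and Solomyak [17]. We prove the quantitative estimates that we need directly. When $\omega=0$ we read $e^{-\pi\sigma/|\omega|}$ as $0$.

**Lemma 5.2.** *Suppose that one of the following holds.*

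*(a) $\epsilon_->0$, $|\nu|\le L$ and $e^{-\pi\sigma/|\omega|}\le1/\kappa'$, for fixed $\kappa'>\kappa$ and $L\ge1$.*

*(b) $\sigma\le3$ and $e^{-\pi\sigma/|\omega|}\le\sigma/200$.*

*Then $\|(\gamma e^\nu I-J)^{-1}\|_\infty\le C\sigma^{-4}$ for every active piece $J$ of every instance in the class.*

*Proof.* Let $\chi$ be the indicator vector of the states that take the first alternative in (2.1). Then $P\chi\le\gamma\chi$ and $\epsilon_-\chi\le r\le\epsilon_+\chi$. So the numbers $S_k=\gamma^{-k}e_j^\top P^{k-1}\chi$ are non-increasing, $S_1\le1/\gamma$, and
$$\epsilon_-S_k\le b_k\le\epsilon_+S_k\qquad(k\ge1).$$
Thus $0\le b_k\le1$. If $\epsilon_->0$, we also have $b_{k'}\le\kappa b_k$ whenever $k'\ge k\ge0$. Lemma A.1 now gives $|\Delta(\nu)|\ge\sigma^2/C$, and (5.1) finishes the proof. ∎

The next lemma shows that this region is nearly the largest possible.

**Lemma 5.3.** *There is an absolute constant $C_0$ with the following property. Let $\sigma,\omega>0$ and $|\nu|\le1/2$. Put $d=\epsilon_+e^{-\pi\sigma/\omega}$, and suppose that*
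$$\epsilon_-+C_0|\nu|^2/\omega\le d\le\epsilon_+-C_0|\nu|^2/\omega. \tag{5.2}$$
*Take a state space with one action per state and radii in $\{\epsilon_-,\epsilon_+\}$, having at least $2\pi/\omega+1$ states of each radius. Then some acyclic instance in the class, on this state space, has a regular fixed point whose linear part has the eigenvalue $\gamma e^\nu$.*

*Proof.* Let $\ell=\lfloor\pi/\omega\rfloor$. By Lemma B.1 and (5.2), there are $d_1,\dots,d_{2\ell}\in[\epsilon_-,\epsilon_+]$ with
$$\sum_{k=1}^{2\ell}d_ke^{-k\nu}=-\gamma e^\nu-\epsilon_+.$$

Arrange a state of radius $\epsilon_+$, labelled $1$, followed by $2\ell$ levels and then a terminal state. Each level contains one state of each radius. From state $1$, and from each state in a level, move to the next stage with total probability $\gamma$. On entering level $k$, split this probability so that the conditional mean radius is $d_k$. The terminal state and all unused states move directly to the goal.

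Lemma 2.2 supplies the costs. At the resulting fixed point, $b_1=\epsilon_+/\gamma$ and $b_{k+1}=d_k/\gamma$ for $1\le k\le2\ell$, while the later coefficients vanish. Hence
$$\gamma e^\nu\Delta(\nu)=\gamma e^\nu+\epsilon_++\sum_kd_ke^{-k\nu}=0.\qquad∎$$

We parametrise the channel by the closed half-disc $\mathbb D_R=\{\operatorname{Re}w\ge0,\ |w|\le R\}$, using principal branches and setting $g(0)=0$.

In case (i) we use, for $\kappa'>1$,
$$g(w)=w^{1/\beta(\kappa')}. \tag{5.3}$$
For $w\neq0$, the point $\nu=g(w)$ satisfies $e^{-\pi\sigma/|\omega|}\le1/\kappa'$, with equality when $w$ is imaginary.

In case (ii) we use, for $R<1$ and $K,\tau\ge1$,
$$g(w)=K\exp\big(-2\sqrt{\tau\log(1/w)}\big)=Ke^{-\xi+i\psi}, \tag{5.4}$$
where $\xi>0$ and
$$\xi^2-\psi^2=4\tau\log(1/|w|),\qquad \xi\psi=2\tau\arg w. \tag{5.5}$$
Both maps are continuous on $\mathbb D_R$ and analytic in its interior.

### 5.3 Proof of the lower bounds

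We use two standard results, for which see Ransford [14].

- **Bernstein–Walsh inequality.** Let $E\subset\mathbb C$ be compact, connected and not a point, and let $E'$ be bounded. There is a constant $C$ such that $\sup_{E'}|q|\le e^{C\deg q}\sup_E|q|$ for all polynomials $q$.
- **Two-constants theorem.** Let $F$ be continuous on $\mathbb D_R$ and analytic inside, with $|F|\le e^m$ for some $m\ge0$. Suppose $|F|\le1$ on the boundary outside a set $X$. Then $\log|F(w)|$ is at most $m$ times the harmonic measure of $X$ from $w$.

Take (5.3) with $1<\kappa'<\kappa$, or (5.4) with $K=1$ and $\tau>1$. We first check that $\nu=g(iy)$ satisfies the hypotheses of Lemma 5.3 for all small $y>0$.

In case (i), $d=\epsilon_+/\kappa'$ lies strictly between $\epsilon_-$ and $\epsilon_+$, and $|\nu|^2/\omega\to0$ as $y\to0$.

In case (ii), $\xi\to\infty$ and $\psi=\pi\tau/\xi$. The quantity $\pi\sigma/\omega=\pi\cot\psi$ tends to infinity and is at most $\xi/\tau$. So $d\to0$ and $d\ge\epsilon_+e^{-\xi/\tau}$, whereas
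$$|\nu|^2/\omega=e^{-\xi}/\sin\psi=O(\xi e^{-\xi})=o(d).$$

We may therefore fix a small $R$, independent of $H$, so that Lemma 5.3 applies for $0<y\le R$. Define $w_1>0$ by $g(w_1)=\nu_1$. In the two cases,
$$w_1=\nu_1^{\beta(\kappa')},\qquad w_1=\exp\Big(-\frac{\log^2(1/\nu_1)}{4\tau}\Big). \tag{5.6}$$
Let $H$ be large enough that $w_1<R/2$.

For $w_1^2\le y\le R$ we have $\operatorname{Im}g(iy)\ge H^{-2}/C$. In case (i) this holds because $|g(iy)|\ge\nu_1^2$. In case (ii), (5.5) gives $\xi\le\sqrt2\log H+C$, so that $\operatorname{Im}g(iy)\ge H^{-\sqrt2}/(C\log H)$. Hence a single state space, with $O(H^2)$ states and fixed radii, serves in Lemma 5.3 for all these $y$.

Let $f$ be the polynomial that a locally successful method uses on this state space, and put
$$F(w)=2f(\gamma e^{g(w)}).$$
Each eigenvalue of $f(J)$ has modulus at most $\|f(J)\|_\infty\le1/2$, and $f$ is real. Thus
$$|F(iy)|\le1\quad\text{for }w_1^2\le|y|\le R,\qquad F(w_1)=2f(1)=2.$$

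Apply the Bernstein–Walsh inequality to $z\mapsto2f(\gamma z)$, with $E=\{e^{g(iy)}:R/2\le y\le R\}$ and $E'=e^{g(\mathbb D_R)}$. These sets do not depend on $H$, so $|F|\le e^{CT}$ on $\mathbb D_R$.

From $w_1$, the semicircle has harmonic measure $\frac4\pi\arctan(w_1/R)$. The segment $[-iw_1^2,iw_1^2]$ has harmonic measure at most $\frac2\pi\arctan w_1$, which is its value in the half-plane. The two-constants theorem gives
$$\log2\le CTw_1.$$
Substituting (5.6), and then letting $\kappa'\uparrow\kappa$ or $\tau\downarrow1$, proves the lower bounds. ∎

### 5.4 Proof of the upper bounds

In case (i), take (5.3) with $\kappa'>\kappa$. Choose $R$ so large that $\operatorname{Re}g\ge\log4$ on the semicircle.

In case (ii), take (5.4) with $\tau=1$ and $K=2e^{\xi_0}$, where $\xi_0=2\sqrt{\log(1/R)}$. By (5.5), throughout $\mathbb D_R\setminus\{0\}$ we have $\xi\ge\xi_0$, $|\psi|\le\pi/\xi$ and $|g|\le2$. On the semicircle, $g\to2$ uniformly as $R\to0$. So for small $R$ we again have $\operatorname{Re}g\ge\log4$ there.

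For small $R$ we also have $\operatorname{Re}g\ge|g|/2$ and $\pi\cot|\psi|\ge\pi/|\psi|-\pi|\psi|\ge\xi-1$. Therefore
$$e^{-\pi\cot|\psi|}\le e^{1-\xi}\le\frac{2e}K\operatorname{Re}g\le\frac{\operatorname{Re}g}{200}.$$
Fix such an $R$.

In either case, put
$$\nu(w)=\nu_1/2+g(w),\qquad\lambda(w)=\gamma e^{\nu(w)}.$$
The shift increases $\sigma$ by at most $1/2$ and leaves $\omega$ unchanged. So Lemma 5.2 applies on all of $\mathbb D_R$, with $\sigma\ge1/(2H)$. For every active piece $J$, the function $G(w)=(\lambda(w)I-J)^{-1}$ is therefore continuous on $\mathbb D_R$, analytic inside, and bounded in norm by $CH^4$.

Now define $w_1$ by $g(w_1)=\nu_1/2$, so that $\lambda(w_1)=1$. For large $H$ we have $w_1\le R/2$. Following Carleman's device, we insert an exponential factor in Cauchy's formula:
$$(I-J)^{-1}=\frac1{2\pi i}\oint_{\partial\mathbb D_R}\frac{e^{n(w-w_1)}}{w-w_1}\,G(w)\,dw.$$

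The diameter contributes at most $CH^4e^{-nw_1}/w_1$ in norm. On the semicircle, $|\lambda(w)|\ge4\gamma\ge2\|J\|_\infty$. So replacing $G(w)$ there by $\sum_{k<T}\lambda(w)^{-k-1}J^k$ changes the integral by at most $Ce^{nR}2^{-T}$. What remains is $q(J)$, where $q$ is a polynomial of degree less than $T$ that does not depend on $J$.

Choose $n=O(w_1^{-1}\log(H/w_1))$, and then $T=O(n)$, so that each error is at most $1/12$. As $J$ is real, we may replace the coefficients of $q$ by their real parts. The polynomial $f(z)=1-(1-z)q(z)$ then satisfies $f(1)=1$ and
$$\|f(J)\|_\infty\le\|I-J\|_\infty\,\|(I-J)^{-1}-q(J)\|_\infty\le3\cdot\tfrac16=\tfrac12.$$

Hence $T^*(H)\le Cw_1^{-1}\log(H/w_1)$. In case (i), $1/w_1\le(2H)^{\beta(\kappa')}$, and we let $\kappa'\downarrow\kappa$. In case (ii), $\log(1/w_1)=\frac14\log^2(2K/\nu_1)$. This completes the proof of Theorem 5.1. ∎

### 5.5 Discussion of results

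The exponent $\beta(\kappa)$ tends to $1$ as $\kappa\to1$, equals $2$ at $\kappa=e^\pi$, and grows like $\frac12\log\kappa$. For radii of order $n(s,a)^{-1/2}$, the value $\kappa=e^\pi$ corresponds to visit counts that differ by a factor of about $535$. Uneven exploration thus raises the exponent of $H$ for scalar methods. With the steps of Theorem 4.2(ii), it affects only the constant.

Theorem 5.1 has two limits of scope. First, its lower bounds apply in particular to methods that must work from every starting point, but its upper bounds are only local. Second, it does not cover methods that choose their coefficients from the observed residuals, such as Anderson acceleration. Some restriction of this kind is necessary, since by the Cayley–Hamilton theorem a polynomial of degree $N$ fitted to $J$ removes the local error exactly.

The bounds that [7] obtains from Pinsker's inequality, for the KL-divergence and the reverse KL-divergence, are multiples of $\|x\|_\infty$. Once truncated as in the $\ell_1$ case, they give the same operator on non-negative vectors, with rescaled radii. So the results above also apply to them.

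## 6 Conclusion

We have determined when the oscillation found in [7] can occur, and how it can be removed. Without damping, convergence is guaranteed exactly under condition (3.1). Among damping rules based on the radius, only the inverse rule always converges. Scalar methods can overcome the instability near a regular fixed point, but need a superlinear number of evaluations in $H$ when the radii differ, and a quasi-polynomial number when their ratio is unbounded.

We have not determined whether some scalar method succeeds from all starting points, uniformly in the number of states, when (3.1) fails. We have also not studied the optimisation program in the conjecture of [7], or the regret of a learning algorithm built on balanced steps. We leave these questions open.

## A Lower bound for a power series

This lemma is used in Lemma 5.2.

**Lemma A.1.** *Let $\Delta(\nu)=\sum_{k\ge0}b_ke^{-k\nu}$ with $b_0=1$ and $0\le b_k\le1$, and let $\sigma>0$. Suppose that either condition (a) of Lemma 5.2 holds and $b_{k'}\le\kappa b_k$ for all $k'\ge k$, or condition (b) holds. Then $|\Delta(\nu)|\ge\sigma^2/C$. The constant depends only on $\kappa,\kappa',L$ in case (a), and is absolute in case (b).*

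*Proof.* By conjugation we may assume $\omega\ge0$. We have $\Delta(\sigma)\ge1$ and
$$|\Delta(\nu)-\Delta(\sigma)|\le\omega\sum_k ke^{-k\sigma}\le\omega/\sigma^2.$$
So $|\Delta(\nu)|\ge1/2$ when $\omega\le\sigma^2/2$. Since $\sigma$ is bounded, it is enough to prove $|\Delta(\nu)|\ge\omega/C$ for $\omega>0$.

**Case (a).** Put $b(t)=b_{\lfloor t\rfloor}$. Then
$$\int_0^\infty b(t)e^{-\nu t}\,dt=\Delta(\nu)\,\frac{1-e^{-\nu}}\nu,$$
and the last factor has modulus at most $1$. Take imaginary parts, and pair each half-period on which $\sin\omega t>0$ with the following one. This gives
$$|\Delta(\nu)|\ge\int_{\{t>0:\ \sin\omega t>0\}}\big(b(t)-e^{-\pi\sigma/\omega}b(t+\pi/\omega)\big)e^{-\sigma t}\sin\omega t\,dt.$$
The bracket is at least $(1-\kappa/\kappa')b(t)\ge0$. For $0<t<1/L$ we have $b(t)=1$, $e^{-\sigma t}\ge1/e$ and $\sin\omega t\ge\omega t/2$. Hence
$$|\Delta(\nu)|\ge\frac{(1-\kappa/\kappa')\,\omega}{4eL^2}.$$

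**Case (b).** Put $\varphi=\omega/\sigma$. The hypothesis gives $\varphi\le\pi/\log(200/3)<1$. We have
$$|\Delta(\nu)|\ge\operatorname{Im}\big(e^{i\varphi}\,\overline{\Delta(\nu)}\big)=\sum_{k\ge0}b_ke^{-k\sigma}\sin(\varphi+k\omega).$$
The term $k=0$ is at least $\varphi/2$. The terms with $k\le k_0:=(\pi-\varphi)/\omega$ are non-negative. For $k>k_0$ we have $\sin(\varphi+k\omega)\ge-\omega(k-k_0)$. So the negative terms have total modulus at most
$$\omega e^{-k_0\sigma}\sum_{i\ge0}(i+1)e^{-i\sigma}=\frac{\omega e^{1-\pi\sigma/\omega}}{(1-e^{-\sigma})^2}\le\frac{16e}{200}\,\varphi<\frac\varphi4.$$
Here we used $1-e^{-\sigma}\ge\sigma/4$ for $\sigma\le3$. Thus $|\Delta(\nu)|\ge\varphi/4\ge\omega/12$. ∎

## B Prescribing the value of a finite sum

This lemma is used in Lemma 5.3, where $Y=-\gamma e^\nu-\epsilon_+$.

**Lemma B.1.** *There is an absolute constant $C_0$ such that the following holds. Let $\sigma,\omega>0$, $|\nu|\le1/2$, $\ell=\lfloor\pi/\omega\rfloor$ and $d=\epsilon_+e^{-\pi\sigma/\omega}$. For every complex $Y$ with $|Y|\le3$, there are real numbers $d_1,\dots,d_{2\ell}$ such that*
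$$\sum_{k=1}^{2\ell}d_ke^{-k\nu}=Y,\qquad |d_k-d|\le C_0|\nu|^2/\omega\quad(k\le\ell),\qquad d_k=\epsilon_+\quad(k>\ell).$$

*Proof.* First take $d_k=d$ for $k\le\ell$. With $t=\pi/\omega-\ell\in[0,1)$, we have $\epsilon_+e^{-\ell\nu}=-de^{t\nu}$. So the two halves of the sum almost cancel, leaving
$$Y_0=d\,(1-e^{t\nu})\,\frac{1-e^{-\ell\nu}}{e^\nu-1}.$$
Since $|1-e^{t\nu}|\le1.3|\nu|$ and $|e^\nu-1|\ge0.7|\nu|$, we have $|Y_0|\le4$.

Let $m=\lfloor1/|\nu|\rfloor$, so that $m\ge1/(2|\nu|)$ and $2m\le\ell$. Add a real number $u$ to $d_1,\dots,d_m$, and a real number $u'$ to $d_{m+1},\dots,d_{2m}$. This changes the sum by $\Sigma\cdot(u+u'e^{-m\nu})$, where $\Sigma=\sum_{k=1}^me^{-k\nu}$. As $m\sigma\le1$ and $m\omega\le1$,
$$|\Sigma|\ge\operatorname{Re}\Sigma\ge\frac{\cos1}{2e|\nu|},\qquad|\operatorname{Im}e^{-m\nu}|\ge\frac{\omega}{4e|\nu|}.$$
So the equation $u+u'e^{-m\nu}=(Y-Y_0)/\Sigma$ has a real solution. Since $|Y-Y_0|\le7$, this solution satisfies $|u|,|u'|\le C_0|\nu|^2/\omega$ for an absolute constant $C_0$. ∎
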